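\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Nh}{\mathcal{N}_h}
\newcommand{\Nt}{\mathcal{N}_t}
\newcommand{\Ws}{\mathcal{W}^*}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Q-GADMM with a Fixed Number of Bits: Convergence Threshold and Acceleration with One Bit per Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine, up to an additive constant, how many bits per coordinate quantized group ADMM (Q-GADMM) needs. Its existing convergence theorem assumes summable quantization step sizes, and gives neither a bound on the resolution nor a rate. We remove this assumption. For models of dimension $d$, the unmodified algorithm converges almost surely with any fixed resolution $b\ge\frac12\log_2 d+2$, on every connected bipartite network, for every penalty parameter, and for all closed convex objectives with a saddle point. The ergodic rate is $\mathcal{O}(1/k)$, and the rate is linear under an error bound. Conversely, if $b\le\frac12\log_2 d-4$, Q-GADMM diverges exponentially on a smooth and strongly convex problem with two workers, whatever the outcome of the rounding. To go below this threshold, we propose \emph{anchored quantized ADMM (AQ-ADMM)}, which accepts any connected network and any unbiased quantizer of finite relative variance. With $d+\mathcal{O}(\log\log k)$ expected bits per message, its last iterate has KKT residual and objective error $\mathcal{O}(1/k)$, the optimal order for proximal methods even without quantization.
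\end{abstract}

\section{Introduction}

In decentralized machine learning (ML), workers keep their data and train a common model by exchanging messages with their neighbors. When the links are wireless and the model is large, these messages dominate the cost of training. A useful guarantee must therefore bound two things together: the number of communication \emph{rounds} and the \emph{payload} of each round.

Group ADMM (GADMM)~\cite{gadmm} arranges the workers on a chain and lets two groups, the heads and the tails, update in turn. Elgabli \emph{et al.}~\cite{qgadmm} reduced its payload with Q-GADMM. There, worker $n$ rounds the difference between its new model and the copy held by its neighbors to $b_n^k$ bits per coordinate. The step size of the rounding is $\Delta_n^k=2R_n^k/(2^{b_n^k}-1)$, where $R_n^k$ is the infinity norm of the difference. Their main result~\cite[Theorem~2]{qgadmm} states that, for convex objectives, the residuals and the optimality gap vanish if the step sizes are non-increasing and $\sum_k\Delta_n^k<\infty$.

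This hypothesis leaves the payload uncontrolled. It can be enforced by raising $b_n^k$, but then no bound on $b_n^k$ is provided. If instead $b_n^k$ is bounded, the hypothesis says that $\sum_kR_n^k<\infty$, which already presupposes that the transmitted models converge. The experiments of~\cite{qgadmm} use a fixed resolution. We analyze that regime and make the following contributions.
\begin{itemize}
\item We prove that Q-GADMM converges with any fixed resolution such that $2^b-1\ge3\sqrt d$ (Theorem~\ref{thm:main}). This condition does not involve the objectives, the network, or the penalty parameter. The theorem contains the conclusions of~\cite[Theorem~2]{qgadmm}. It adds almost sure convergence of the iterates, sublinear rates for all convex problems, and a linear rate for least squares and for smooth strongly convex problems.
\item We prove that Q-GADMM can diverge whenever $2^b-1\le\sqrt{d-1}/16$ (Theorem~\ref{thm:div}). The smallest safe resolution is thus $\frac12\log_2d+\mathcal{O}(1)$. In particular, two bits are unsafe for every $d\ge2305$.
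\item We propose AQ-ADMM, which also uses one local minimization and one broadcast per worker and iteration. For any unbiased quantizer of relative variance $\omega$, its last iterate converges at the rate $\mathcal{O}((1+\omega)/k)$, with no smoothness or strong convexity (Theorem~\ref{thm:anch}). One bit per coordinate and a short integer suffice (Corollary~\ref{cor:bit}).
\end{itemize}

\section{Related Works}

The closest successor of Q-GADMM is CQ-GGADMM~\cite{cq}, which adds censoring and allows bipartite networks. Its authors prove convergence for convex objectives, and a linear rate for smooth strongly convex objectives with a sufficiently small penalty parameter. Both results force the quantization step sizes to decay geometrically by adapting the resolution. Analyses of ADMM with a fixed quantization error, including recent ones, give guarantees only up to a term that depends on this error~\cite{zhu,du,han,wei}.

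Quantizing differences can remove that term, because the noise shrinks as the iterates settle. This principle, together with a damped update of the shared copy, underlies DIANA~\cite{diana}, and we use both ideas. In decentralized optimization it has led to exact linear convergence~\cite{kovalev,proxlead,michelusi,cecl}. Those linear rates rest on strong convexity or on contraction of the unquantized method. For example, the compression allowed in the operator splitting method of~\cite{cecl} tends to zero as the condition number grows. Nonsmooth convex problems can be solved with finitely many bits by subgradient methods, at the slower rates that come with diminishing step sizes~\cite{doan}. It is also well known that error bounds for coordinatewise quantizers lose a factor $\sqrt d$, and that rotations or embeddings mitigate the loss~\cite{suresh,saha,drive}. Theorem~\ref{thm:div} shows that in Q-GADMM this factor causes actual divergence.

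Without quantization, ADMM is a Douglas--Rachford method~\cite{eb}, with ergodic rate $\mathcal{O}(1/k)$ and last-iterate rate $o(1/\sqrt k)$~\cite{dy}. Our Lyapunov function adds two terms to the classical one. Halpern's anchoring~\cite{halpern,wittmann} improves the residual to $\mathcal{O}(1/k)$~\cite{lieder,kim}, and tolerates errors that decay according to a prescribed schedule~\cite{liang}. AQ-ADMM applies anchoring to the primal-dual form of linearized ADMM~\cite{cp}, viewed as a proximal point method~\cite{hy}. The closest analysis is that of Tran-Dinh and Luo~\cite{tl}. They accelerate a block-coordinate method for cocoercive equations by sampling a weighted difference of two consecutive operator values. We quantize a difference of this kind and use a potential similar to theirs. Querying at a running average also appears in~\cite{cutkosky}. What Theorem~\ref{thm:anch} adds is a decentralized broadcast scheme for arbitrary unbiased quantizers, with explicit linear dependence on $\omega$. Its proof shows that quantization only moves the anchor.

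\section{Problem Formulation and Proposed Algorithm}

Consider $N\ge2$ workers on a connected graph with edge set $\mathcal{E}$. We write $m\sim n$ for neighbors and $\nu_n$ for the degree of $n$. Orient each edge, and for $\theta=(\theta_1,\dots,\theta_N)\in(\R^d)^N$ put $(M\theta)_{(n,m)}=\theta_n-\theta_m$. The workers solve
\begin{equation}
\text{Minimize } f(\theta)=\sum_{n=1}^Nf_n(\theta_n)\quad\text{subject to } M\theta=0.
\end{equation}
We make the same assumption on the objectives as~\cite{qgadmm}.

\begin{assumption}\label{as:f}
Each $f_n:\R^d\to\R\cup\{+\infty\}$ is closed, proper, and convex. The set $\Ws$ of saddle points, i.e., of pairs $(\theta^*,\lambda^*)$ with $M\theta^*=0$ and $-M^\top\lambda^*\in\partial f(\theta^*)$, is nonempty.
\end{assumption}

The optimal value is denoted by $f^*$ and the penalty parameter by $\rho>0$.

\subsection{Stochastic Quantization}\label{sec:quant}

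The \emph{$b$-bit quantizer} of~\cite{qgadmm} acts on $v\in\R^d$ as follows. Let $R=\|v\|_\infty$ and $\Delta=2R/(2^b-1)$. Each coordinate is rounded at random, without bias, to an adjacent point of $\{-R,-R+\Delta,\dots,R\}$, and $Q(0)=0$. The message consists of $bd$ bits and the scalar $R$, which is treated as exact, as in~\cite{qgadmm}. Each coordinate has variance at most $\Delta^2/4$, so
\begin{equation}\label{eq:var}
\E\|Q(v)-v\|^2\le\frac{d\Delta^2}{4}\le\frac{d}{(2^b-1)^2}\|v\|^2 .
\end{equation}
More generally, let $Q_n^k$ be the quantizer of worker $n$ at iteration $k\ge1$, and let $v_n^k$ be its input.

\begin{assumption}\label{as:q}
Conditionally on the history $\mathcal{H}$ before the round in which the message is sent,
\[
\E[Q_n^k(v_n^k)\mid\mathcal{H}]=v_n^k,\qquad
\E[\|Q_n^k(v_n^k)-v_n^k\|^2\mid\mathcal{H}]\le\omega\|v_n^k\|^2+(\sigma_n^k)^2 .
\]
Here $\omega\ge0$, $\sigma_n^k$ is $\mathcal{H}$-measurable, and $S:=\rho\sum_{k}\sum_n\nu_n\E(\sigma_n^k)^2<\infty$.
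\end{assumption}

By~\eqref{eq:var}, a fixed resolution with $2^b-1\ge3\sqrt d$ gives $\omega=1/9$ and $S=0$. The summable step sizes of~\cite{qgadmm}, which are treated there as deterministic, give $\omega=0$ and $(\sigma_n^k)^2=d(\Delta_n^k)^2/4$.

\subsection{Q-GADMM Operations}

Suppose that the graph is bipartite, with heads $\Nh$ and tails $\Nt$, and orient every edge from its head to its tail. The copy $\hat\theta_n^k$ is known to worker $n$ and to its neighbors. Starting from $\hat\theta^0=0$ and $\lambda^0=0$, iteration $k\ge1$ is
\begin{align}
\theta_n^k&=\argmin_{\theta_n}\Big\{f_n(\theta_n)+\ip{(M^\top\lambda^{k-1})_n,\theta_n}+\frac\rho2\sum_{m\sim n}\|\theta_n-\hat\theta_m^{k-1}\|^2\Big\},&&n\in\Nh,\label{eq:head}\\
\theta_n^k&=\argmin_{\theta_n}\Big\{f_n(\theta_n)+\ip{(M^\top\lambda^{k-1})_n,\theta_n}+\frac\rho2\sum_{m\sim n}\|\theta_n-\hat\theta_m^{k}\|^2\Big\},&&n\in\Nt,\label{eq:tail}\\
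\lambda^k&=\lambda^{k-1}+\rho M\hat\theta^k.\label{eq:dual}
\end{align}
Right after its own minimization, worker $n$ broadcasts the message that defines
\[
\hat\theta_n^k=\hat\theta_n^{k-1}+Q_n^k(\theta_n^k-\hat\theta_n^{k-1}).
\]
On a chain, this is the algorithm of~\cite{qgadmm}, up to the sign convention for the multipliers.

\subsection{AQ-ADMM Operations}

AQ-ADMM runs on any connected graph, and all workers update in parallel. Each worker averages the inputs of its local problem, extrapolates the output, and damps the quantized correction by $\alpha=1/(1+2\omega)$. Starting from $\theta^0=\hat\theta^0=0$ and $\lambda^0=0$, iteration $k\ge1$ is
\begin{align}
u_n^k&=\frac1k\sum_{j=0}^{k-1}\Big(\hat\theta_n^j-\frac{1}{4\rho\nu_n}\big(M^\top(\lambda^j+2\rho M\hat\theta^j)\big)_n\Big),\label{eq:a1}\\
\theta_n^k&=\argmin_{\theta_n}\big\{f_n(\theta_n)+2\rho\nu_n\|\theta_n-u_n^k\|^2\big\},\label{eq:a2}\\
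\hat\theta_n^k&=\hat\theta_n^{k-1}+\alpha Q_n^k(v_n^k),\qquad v_n^k=k\theta_n^k-(k-1)\theta_n^{k-1}-\hat\theta_n^{k-1},\label{eq:a3}\\
\lambda^k&=\lambda^{k-1}+\alpha\rho M\hat\theta^{k-1}.\label{eq:a4}
\end{align}
The output is $\theta^k$, with the multiplier $\mu^k=\frac1k\sum_{j=0}^{k-1}(\lambda^j+\rho M\hat\theta^j)$. Both averages are updated recursively from local data. Only $Q_n^k(v_n^k)$ is transmitted.

\section{Convergence Analysis}

In this section, we state the results, and we defer their proofs to the appendices. For $w=(\theta,\lambda)$, define
\[
\|\theta\|_\nu^2=\sum_n\nu_n\|\theta_n\|^2,\qquad\|w\|_\rho^2=\rho\|\theta\|_\nu^2+\frac1\rho\|\lambda\|^2 .
\]
Primal and dual feasibility are measured together by the Karush--Kuhn--Tucker (KKT) residual,
\[
\Res(w)^2=\rho\|M\theta\|^2+\sum_n\frac{1}{\rho\nu_n}\dist^2\big(0,\partial f_n(\theta_n)+(M^\top\lambda)_n\big).
\]
Fix any $w^*=(\theta^*,\lambda^*)\in\Ws$, and let
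\[
B^2=\|w^*\|_\rho^2+S,\qquad\Gamma(\theta)=f(\theta)-f^*+\ip{\lambda^*,M\theta}.
\]
The letter $C$ denotes an absolute constant whose value may change between occurrences. We first relate the optimality gap to the residual.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{as:f}, every $\theta$ with $f(\theta)<\infty$ satisfies $\Gamma(\theta)\ge0$ and
\begin{equation}\label{eq:obj}
|f(\theta)-f^*|\le\Gamma(\theta)+\|w^*\|_\rho\sqrt\rho\,\|M\theta\|.
\end{equation}
If $\gamma\in\partial f(\theta)$ and $w=(\theta,\lambda)$, then
\begin{equation}\label{eq:gap}
\Gamma(\theta)\le\ip{(\gamma+M^\top\lambda,\,-M\theta),\,w-w^*}\quad\text{and}\quad\Gamma(\theta)\le\Res(w)\|w-w^*\|_\rho .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:gap}. Replacing $(f,\lambda,\rho)$ by $(f/\rho,\lambda/\rho,1)$ leaves the models of both algorithms unchanged, and divides $\|w\|_\rho^2$, $\Res^2$, $\Gamma$, and $S$ by $\rho$. \emph{We therefore take $\rho=1$ in Theorem~\ref{thm:lyap}, in the notation preceding it, and in all proofs.}

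For Q-GADMM, it is convenient to copy the models onto the edges. For $e=(n,m)$, let $X_e=\theta_n$ and $Y_e=\theta_m$. Then $M\theta=X-Y$, $\|\theta\|_\nu^2=\|X\|^2+\|Y\|^2$, and $X^*=Y^*$. For $k\ge1$, define
\begin{align*}
a^k&=X^k-\hat X^{k-1},&c^k&=Y^k-\hat Y^{k-1}&&\text{(quantizer inputs)},\\
\xi^k&=\hat X^k-X^k,&\eta^k&=\hat Y^k-Y^k&&\text{(quantization errors)},\\
p^k&=X^k-\hat Y^{k-1},&t^k&=\hat X^k-Y^k&&\text{(disagreements seen by heads and tails)}.
\end{align*}
Split $\Gamma(\theta^k)=\Gamma_h^k+\Gamma_t^k$, where
\[
\Gamma_h^k=\sum_{n\in\Nh}\big(f_n(\theta_n^k)-f_n(\theta_n^*)\big)+\ip{\lambda^*,X^k-X^*},\qquad
\Gamma_t^k=\sum_{n\in\Nt}\big(f_n(\theta_n^k)-f_n(\theta_n^*)\big)-\ip{\lambda^*,Y^k-Y^*}.
\]
Both parts are nonnegative by the subgradient inequality at $\theta^*$. With $z^k=\lambda^k+\hat Y^k$ and $z^*=\lambda^*+Y^*$, our Lyapunov function is
\begin{equation}
V^k=\tfrac{11}{2}\|z^k-z^*\|^2+2\|t^k\|^2+3\|c^k\|^2 .
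\end{equation}
Let $\E_k$ denote expectation given the history just before the tails quantize at iteration $k$. Since $z^k=\lambda^{k-1}+\hat X^k$, this history determines $V^k$. The next theorem shows that the decrease of $V^k$ controls the quantizer inputs, and hence pays for the noise that they create.

\begin{theorem}\label{thm:lyap}
Let Assumptions~\ref{as:f} and~\ref{as:q} hold with $\omega\le1/9$, and put $\tau^k=\sum_{n\in\Nh}\nu_n(\sigma_n^{k+1})^2+\sum_{n\in\Nt}\nu_n(\sigma_n^k)^2$. For every $k\ge1$, Q-GADMM satisfies
\begin{equation}\label{eq:lyap}
\E_k\Big[V^{k+1}+\tfrac1{54}\big(\|a^{k+1}\|^2+\|p^{k+1}\|^2+\|c^k\|^2\big)+11\big(\Gamma_h^{k+1}+\Gamma_t^k\big)\Big]\le V^k+26\,\E_k\tau^k .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lyap}. From Lemma~\ref{lem:gap} and Theorem~\ref{thm:lyap}, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Run Q-GADMM on a connected bipartite graph with any $\rho>0$. Let Assumptions~\ref{as:f} and~\ref{as:q} hold with $\omega\le1/9$. This includes, with $S=0$, the $b$-bit quantizer for any fixed $b$ with $2^b-1\ge3\sqrt d$. Then $w^k=(\theta^k,\lambda^k)$ has the following properties.
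\begin{enumerate}
\item[(i)] Almost surely, $w^k$ converges to a point of $\Ws$.
\item[(ii)] The residual and the objective error satisfy
\[
\sum_{k\ge1}\E\Res(w^k)^2\le CB^2,\qquad\sum_{k\ge1}\big(\E|f(\theta^k)-f^*|\big)^2\le CB^4 .
\]
The dual residuals $s_n^k=\rho\sum_{m\sim n}(\hat\theta_m^k-\hat\theta_m^{k-1})$ of~\cite{qgadmm} satisfy $\sum_k\sum_{n\in\Nh}\E\|s_n^k\|^2/(\rho\nu_n)\le CB^2$.
\item[(iii)] The average $\bar\theta^K=\frac1K\sum_{k=1}^K\theta^k$ satisfies
\[
\E|f(\bar\theta^K)-f^*|\le\frac{CB^2}{K},\qquad\rho\,\E\|M\bar\theta^K\|^2\le\frac{CB^2}{K^2}.
\]
\item[(iv)] Suppose that $S=0$ and that the error bound $\dist_\rho(w,\Ws)\le\kappa\Res(w)$ holds for all $w$, with the distance taken in $\|\cdot\|_\rho$. Then
\[
\E\dist_\rho^2(w^k,\Ws)\le CB^2\Big(1-\frac{1}{C(1+\kappa^2)}\Big)^k .
\]
Such a $\kappa$ exists if all $f_n$ are convex quadratics, or if all are strongly convex with Lipschitz gradients.
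\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (ii) implies the three limits asserted in~\cite[Theorem~2]{qgadmm}, and it also gives $\min_{k\le K}\E\Res(w^k)^2=o(1/K)$. As an example, ten bits per coordinate suffice for every convex problem with $d\le116{,}000$. We next show that the growth of the resolution with $d$ is necessary.

\begin{theorem}\label{thm:div}
Let $b\ge1$, $16(2^b-1)\le\sqrt{d-1}$, and $\rho>0$. There are functions $f_1,f_2$ on $\R^d$, each $(\rho/9)$-strongly convex with a $9\rho$-Lipschitz gradient, for which two-worker Q-GADMM with the $b$-bit quantizer satisfies
\[
\|\theta_1^{k+1}\|\ge\tfrac12\cdot28^k\qquad\text{for all }k\ge0
\]
and for every outcome of the rounding.
\end{theorem}

The proof is in Appendix~\ref{app:div}. In the example, the local minimization collects the rounding errors of $d-1$ coordinates into a single coordinate, which then sets the range of the next message.

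The condition of Theorem~\ref{thm:main} holds if $b\ge\frac12\log_2d+2$, and that of Theorem~\ref{thm:div} holds if $b\le\frac12\log_2d-4$. Let $b^*(d)$ be the least resolution for which Q-GADMM converges almost surely on every instance of dimension $d$ that satisfies Assumption~\ref{as:f}. Then
\begin{equation}\label{eq:threshold}
\tfrac12\log_2d-4<b^*(d)\le\big\lceil\tfrac12\log_2d\big\rceil+2 .
\end{equation}
The same bounds hold if only smooth and strongly convex objectives are allowed. AQ-ADMM has no such threshold.

\begin{theorem}\label{thm:anch}
Run AQ-ADMM on a connected graph with any $\rho>0$. Let Assumptions~\ref{as:f} and~\ref{as:q} hold with any $\omega\ge0$. Then $(\theta^k,\mu^k)$ converges almost surely to a point of $\Ws$, and for every $k\ge1$,
\[
\big(\E\Res(\theta^k,\mu^k)^2\big)^{1/2}\le\frac{20(1+2\omega)B}{k},\qquad
\E|f(\theta^k)-f^*|\le\frac{23(1+2\omega)B^2}{k}.
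\]
\end{theorem}

The proof is in Appendix~\ref{app:anch}. Unlike Theorem~\ref{thm:main}(iii), this result concerns the local minimizers themselves, and it controls dual feasibility. By~\eqref{eq:var}, it applies to the $b$-bit quantizer for every $b\ge1$. A different quantizer removes the dependence of $\omega$ on $d$ and transmits no real number.

\begin{corollary}\label{cor:bit}
Let Assumption~\ref{as:f} hold, let each worker share randomness with its neighbors, and fix $\delta>0$. There are quantizers satisfying Assumption~\ref{as:q} with $\omega=1$ and $S\le7\rho|\mathcal{E}|\delta^2$ for which each message of AQ-ADMM at iteration $k$ is a binary string of expected length at most
\[
d+1+2\log_2\log_2\Big(2+\frac{12kB}{\delta\sqrt\rho}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:bit}.

The order $1/k$ in Theorem~\ref{thm:anch} cannot be improved uniformly in $d$ by any method that makes a bounded number of proximal steps per iteration. Indeed, Woodworth and Srebro~\cite{ws} prove that, in sufficiently high dimension, every randomized method needs $\Omega(1/\varepsilon)$ value, subgradient, and proximal queries to minimize the average of two $1$-Lipschitz convex functions on the unit ball to expected accuracy $\varepsilon$. After adding the indicator of the ball to both functions, such a problem has $\|w^*\|_\rho\le C$ for $\rho=1$. Bounds on $|f(\theta)-f^*|$ and $\|M\theta\|$ then give a bound of the same order on the error of $\theta_1$.

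\section{Conclusion}

This article showed that Q-GADMM needs no assumption on its quantization step sizes: $\frac12\log_2d+\mathcal{O}(1)$ bits per coordinate are sufficient for all convex problems with a saddle point, and necessary even for smooth strongly convex ones. With damping and anchoring, one bit per coordinate gives the optimal last-iterate order. The additive constant in~\eqref{eq:threshold} remains open. In particular, the two-bit experiment of~\cite{qgadmm} with $d=6$ lies between our two bounds. A last-iterate rate for unmodified Q-GADMM without an error bound is another topic for future work.

\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Since $-M^\top\lambda^*\in\partial f(\theta^*)$ and $M\theta^*=0$, we have $\Gamma\ge0$. The Cauchy--Schwarz inequality applied to $\ip{\lambda^*,M\theta}$ gives~\eqref{eq:obj}. For $\gamma\in\partial f(\theta)$,
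\[
\Gamma(\theta)\le\ip{\gamma+M^\top\lambda^*,\theta-\theta^*}=\ip{\gamma+M^\top\lambda,\theta-\theta^*}-\ip{M\theta,\lambda-\lambda^*}.
\]
This is the first bound in~\eqref{eq:gap}. The second follows because $\Res(w)$ is the minimum, over $\gamma\in\partial f(\theta)$, of the norm of $(\gamma+M^\top\lambda,-M\theta)$ dual to $\|\cdot\|_\rho$. \done

\subsection{Proof of Theorem~\ref{thm:lyap}}\label{app:lyap}

Proximal maps are Lipschitz, so all iterates are square integrable by induction. Put
\[
\tilde\lambda^k=\lambda^{k-1}+t^k=z^k-Y^k=\lambda^k+\eta^k .
\]
The optimality conditions of~\eqref{eq:head} and~\eqref{eq:tail} are
\begin{equation}\label{eq:opt}
-\big(M^\top(\lambda^{k-1}+p^k)\big)_n\in\partial f_n(\theta_n^k)\quad(n\in\Nh),\qquad
-(M^\top\tilde\lambda^k)_n\in\partial f_n(\theta_n^k)\quad(n\in\Nt).
\end{equation}
For an edge vector $u$, the sum of $\ip{(M^\top u)_n,\theta_n}$ equals $\ip{u,X}$ over the heads and $-\ip{u,Y}$ over the tails. Hence convexity gives, for $k\ge1$,
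\begin{align}
0\le\Gamma_h^k&\le-\ip{\lambda^{k-1}+p^k-\lambda^*,X^k-X^*},\label{eq:mh}\\
0\le\Gamma_t^k&\le\ip{\tilde\lambda^k-\lambda^*,Y^k-Y^*},\label{eq:mt}\\
0&\le\ip{\tilde\lambda^{k+1}-\tilde\lambda^k,Y^{k+1}-Y^k}.\label{eq:mc}
\end{align}
In this proof, abbreviate $p=p^{k+1}$, $a=a^{k+1}$, $\xi=\xi^{k+1}$, $\eta=\eta^k$, and $t=t^k$. We have $\E_k\eta=0$, and $\xi$ has mean zero given the larger history that also determines $\eta$, $p$, and $a$. Moreover, $z^{k+1}=z^k+p+\xi$.

\emph{Step 1: distance to the solution.} Insert $X^{k+1}-X^*=\hat Y^k-Y^*+p$ in~\eqref{eq:mh} at index $k+1$ and expand. For every $k\ge0$, this gives
\begin{equation}\label{eq:path}
\|z^k+p-z^*\|^2+\|p\|^2+2\Gamma_h^{k+1}\le\|z^k-z^*\|^2-2\ip{\lambda^k-\lambda^*,\hat Y^k-Y^*}.
\end{equation}
For $k\ge1$, we have $\lambda^k=\tilde\lambda^k-\eta$ and $\hat Y^k=Y^k+\eta$. By~\eqref{eq:mt}, the last inner product in~\eqref{eq:path} has conditional mean at least $\Gamma_t^k-\E_k\|\eta\|^2$. Therefore
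\begin{equation}\label{eq:step1}
\E_k\big[\|z^{k+1}-z^*\|^2+\|p\|^2+2\Gamma_h^{k+1}+2\Gamma_t^k\big]\le\|z^k-z^*\|^2+\E_k\big[\|\xi\|^2+2\|\eta\|^2\big].
\end{equation}

\emph{Step 2: size of the quantizer inputs.} Let $y=Y^{k+1}-Y^k$ and $\hat p=p+\xi$. Then
\[
c^{k+1}=y-\eta,\qquad t^{k+1}=\hat p-y+\eta,\qquad a=p-t+\eta,
\]
and~\eqref{eq:mc} reads $\ip{y,\hat p-y}\ge0$. Expanding both sides verifies the identity
\[
3\|y-\eta\|^2+2\|\hat p-y+\eta\|^2+8\ip{y,\hat p-y}+\tfrac13\|3y-2\hat p+5\eta\|^2
=\tfrac{10}3\|\hat p\|^2-\tfrac83\ip{\hat p,\eta}+\tfrac{40}3\|\eta\|^2 .
\]
Dropping the last two terms on the left, we get
\[
\E_k\big[3\|c^{k+1}\|^2+2\|t^{k+1}\|^2\big]\le\E_k\big[\tfrac{10}3\|p\|^2+\tfrac{10}3\|\xi\|^2-\tfrac83\ip{p,\eta}+\tfrac{40}3\|\eta\|^2\big].
\]
Next, $\|a\|^2\le2\|p+\frac23\eta\|^2+2\|t-\frac13\eta\|^2$ and $\E_k\ip{t,\eta}=0$, so
\[
\E_k\|a\|^2\le2\|t\|^2+\E_k\big[2\|p\|^2+\tfrac83\ip{p,\eta}+\tfrac{10}9\|\eta\|^2\big].
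\]
The term $\ip{p,\eta}$ need not have mean zero, but it cancels when these two bounds are added:
\begin{equation}\label{eq:step2}
\E_k\big[\|a\|^2+3\|c^{k+1}\|^2+2\|t^{k+1}\|^2\big]\le2\|t\|^2+\E_k\big[\tfrac{16}3\|p\|^2+\tfrac{10}3\|\xi\|^2+\tfrac{130}9\|\eta\|^2\big].
\end{equation}

\emph{Step 3: absorbing the noise.} Adding $\frac{11}2$ times~\eqref{eq:step1} to~\eqref{eq:step2} yields
\[
\E_k\big[V^{k+1}+\|a\|^2+\tfrac16\|p\|^2+3\|c^k\|^2+11(\Gamma_h^{k+1}+\Gamma_t^k)\big]\le V^k+\E_k\big[\tfrac{53}6\|\xi\|^2+\tfrac{229}9\|\eta\|^2\big].
\]
By Assumption~\ref{as:q}, summed with the weights $\nu_n$, the last expectation is at most $\E_k[\frac{53}{54}\|a\|^2+\frac{229}{81}\|c^k\|^2+26\tau^k]$. Since $3-\frac{229}{81}=\frac{14}{81}>\frac1{54}$, inequality~\eqref{eq:lyap} follows. \done

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with bounds that are used in all four parts. Since $z^k-z^*=(\tilde\lambda^k-\lambda^*)+(Y^k-Y^*)$, inequality~\eqref{eq:mt} gives
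\begin{equation}\label{eq:split}
\|\tilde\lambda^k-\lambda^*\|^2+\|Y^k-Y^*\|^2\le\|z^k-z^*\|^2 .
\end{equation}
For $k=0$, the right side of~\eqref{eq:path} equals $\|\lambda^*\|^2+\|Y^*\|^2$. Thus $\|p^1\|^2+2\Gamma_h^1\le B^2$. We have $a^1=p^1$ and $z^1=p^1+\xi^1$, so $\E\|z^1\|^2\le CB^2$. Also $c^1=Y^1$ and $t^1=\tilde\lambda^1$, so~\eqref{eq:split} gives $\E V^1\le CB^2$. Define
\[
U^k=\|a^k\|^2+\|c^k\|^2+\|p^k\|^2+\|t^k\|^2+\|\xi^k\|^2+\|\eta^k\|^2 .
\]
Sum the expectations of~\eqref{eq:lyap} over $k$. Bound $\xi^k$ and $\eta^k$ by Assumption~\ref{as:q}, and use $t^k=p^k+\xi^k-c^k$. The result is
\begin{equation}\label{eq:sum}
\sup_{k\ge1}\E\|z^k-z^*\|^2+\sum_{k\ge1}\E\big[U^k+\Gamma(\theta^k)\big]\le CB^2 .
\end{equation}
For every edge vector $u$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{n\in\Nh}\frac{\|(M^\top u)_n\|^2}{\nu_n}\le\|u\|^2,\qquad\sum_{n\in\Nt}\frac{\|(M^\top u)_n\|^2}{\nu_n}\le\|u\|^2 .
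\end{equation}
Furthermore,
\[
M\theta^k=p^k-c^k,\qquad\lambda^k-(\lambda^{k-1}+p^k)=\xi^k-c^k-\eta^k,\qquad\lambda^k-\tilde\lambda^k=-\eta^k .
\]
Combining these identities with~\eqref{eq:opt}, \eqref{eq:split}, and~\eqref{eq:cs}, we obtain
\begin{equation}\label{eq:resU}
\Res(w^k)^2\le CU^k,\qquad\|w^k-w^*\|_\rho^2\le C\big(\|z^k-z^*\|^2+U^k\big).
\end{equation}

\emph{Part (i).} Let $\mathcal{Z}^*=\{\lambda^*+Y^*:w^*\in\Ws\}$. By~\eqref{eq:sum}, $U^k\to0$ almost surely. The Robbins--Siegmund theorem~\cite{rs} states that a nonnegative adapted sequence with $\E_kV^{k+1}\le V^k+\beta^k$ has a finite limit almost surely, provided that the adapted terms $\beta^k\ge0$ are almost surely summable. It applies to~\eqref{eq:lyap} because $\sum_k\E\tau^k\le S$. Hence $\|z^k-z^*\|$ converges almost surely for each $z^*\in\mathcal{Z}^*$. Using a countable dense subset of $\mathcal{Z}^*$ and the triangle inequality, we see that almost surely this holds for all $z^*\in\mathcal{Z}^*$ at once.

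Fix an outcome with these properties. By~\eqref{eq:resU}, $w^k$ is bounded and $\Res(w^k)\to0$. The graph of $\partial f$ is closed, so a subsequence of $w^k$ converges to some $w^\infty\in\Ws$. Along this subsequence, $z^k=\lambda^k+Y^k+\eta^k$ tends to the corresponding point $z^\infty\in\mathcal{Z}^*$. The whole sequence $\|z^k-z^\infty\|$ therefore tends to zero, and~\eqref{eq:resU} with $w^*=w^\infty$ gives $w^k\to w^\infty$.

\emph{Part (ii).} The first bound follows from~\eqref{eq:sum} and~\eqref{eq:resU}, which also give $\E\|w^k-w^*\|_\rho^2\le CB^2$. By Lemma~\ref{lem:gap} and the Cauchy--Schwarz inequality,
\[
\E|f(\theta^k)-f^*|\le\E\big[\Res(w^k)\big(\|w^k-w^*\|_\rho+B\big)\big]\le CB\big(\E\Res(w^k)^2\big)^{1/2}.
\]
This proves the second bound. The third follows from $s_n^k=(M^\top(c^k+\eta^k))_n$, \eqref{eq:cs}, and~\eqref{eq:sum}.

\emph{Part (iii).} Summing~\eqref{eq:dual} gives
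\[
KM\bar\theta^K=\lambda^K-\sum_{k=1}^K\xi^k+\sum_{k=1}^K\eta^k .
\]
Each sum consists of martingale differences, so its second moment is at most $CB^2$ by~\eqref{eq:sum}. The same bound holds for $\lambda^K$. Hence $\E\|M\bar\theta^K\|^2\le CB^2/K^2$. Convexity of $\Gamma$ and~\eqref{eq:sum} give $\E\Gamma(\bar\theta^K)\le CB^2/K$, and~\eqref{eq:obj} completes this part.

\emph{Part (iv).} Let $\tilde V^k$ be the infimum of $V^k$ over $z^*\in\mathcal{Z}^*$, and let $D^k=\E[\|a^{k+1}\|^2+\|p^{k+1}\|^2+\|c^k\|^2]$. In~\eqref{eq:lyap}, drop the gaps and bound $V^{k+1}$ below by $\tilde V^{k+1}$. Then take the infimum of the right side over a countable dense subset of $\mathcal{Z}^*$. Since $S=0$, this gives
\begin{equation}\label{eq:lin}
\E\tilde V^{k+1}\le\E\tilde V^k-D^k/54 .
\end{equation}
Let $w'$ consist of the head models at iteration $k+1$, the tail models at iteration $k$, and the multiplier $\tilde\lambda^k$. By~\eqref{eq:opt} and~\eqref{eq:cs},
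\[
\Res(w')^2\le\|p^{k+1}+\eta^k\|^2+\|p^{k+1}-\eta^k\|^2 .
\]
Since $z^k=\tilde\lambda^k+Y^k$, the error bound gives
\[
\dist^2(z^k,\mathcal{Z}^*)\le2\dist_\rho^2(w',\Ws)\le4\kappa^2\big(\|p^{k+1}\|^2+\|\eta^k\|^2\big).
\]
Also $t^k=p^{k+1}-a^{k+1}+\eta^k$ and $\E\|\eta^k\|^2\le\E\|c^k\|^2/9$. Thus $\E\tilde V^k\le C(1+\kappa^2)D^k$, and~\eqref{eq:lin} shows that $\E\tilde V^k$ decays at the stated rate. For $k\ge2$, we have $\E U^k\le C(D^{k-1}+D^k)\le C\,\E\tilde V^{k-1}$. Taking the infimum over $w^*$ in~\eqref{eq:resU} proves the bound for $k\ge2$. The case $k=1$ follows from $\E\|w^1-w^*\|_\rho^2\le CB^2$.

It remains to verify the error bound in the two stated cases. For quadratics, $\Res(w)$ is a norm of an affine function of $w$ whose zero set is $\Ws$, so $\kappa$ exists. In the smooth strongly convex case, let $\lesssim$ hide constants that depend on the problem. Given $w$, shift $\lambda^*$ within $\lambda^*+\ker M^\top$ so that $\lambda-\lambda^*\perp\ker M^\top$. Smoothness gives
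\[
\|\lambda-\lambda^*\|\lesssim\|M^\top(\lambda-\lambda^*)\|\lesssim\Res(w)+\|\theta-\theta^*\|.
\]
Strong convexity and~\eqref{eq:gap} give $\|\theta-\theta^*\|^2\lesssim\Gamma(\theta)\le\Res(w)\|w-w^*\|_\rho$. Hence $\|w-w^*\|_\rho^2\lesssim\Res(w)^2+\Res(w)\|w-w^*\|_\rho$, which implies the error bound. \done

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}

\emph{Step 1: the objectives.} Write $v=([v]_1,v_\perp)\in\R\times\R^{d-1}$, and let $e_1$ be the first basis vector. Let $\mathcal{K}=\{v:\|v_\perp\|\le[v]_1\}$, a cone whose polar is $-\mathcal{K}$. Define
\[
\psi(v)=\tfrac1{18}\|v\|^2+\tfrac{40}9\dist^2(v,\mathcal{K}),\qquad f_1(v)=\psi(v)-[v]_1,\qquad f_2(v)=\psi(v).
\]
With $P$ denoting projection, $\nabla\psi(v)=\frac19v+\frac{80}9P_{-\mathcal{K}}v$. Both functions are therefore $\frac19$-strongly convex with $9$-Lipschitz gradients. The proximal map of $\psi$ is
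\[
\mathcal{P}(v)=\tfrac9{10}P_{\mathcal{K}}v+\tfrac1{10}P_{-\mathcal{K}}v=\tfrac1{10}v+\tfrac45P_{\mathcal{K}}v .
\]
Indeed, Moreau's decomposition gives $P_{-\mathcal{K}}\mathcal{P}(v)=\frac1{10}P_{-\mathcal{K}}v$, and hence $\mathcal{P}(v)+\nabla\psi(\mathcal{P}(v))=v$.

The coordinate $[P_{\mathcal{K}}v]_1$ equals $[v]_1$ on $\mathcal{K}$, zero on $-\mathcal{K}$, and $([v]_1+\|v_\perp\|)/2$ elsewhere. In all three cases, it is at least $([v]_1+\|v_\perp\|)/2$. Therefore
\begin{equation}\label{eq:cone}
[\mathcal{P}(v)]_1\ge\tfrac12[v]_1+\tfrac25\|v_\perp\|.
\end{equation}
With worker $1$ as the head, Q-GADMM reads
\[
\theta_1^k=\mathcal{P}(\hat\theta_2^{k-1}-\lambda^{k-1}+e_1),\qquad\theta_2^k=\mathcal{P}(\hat\theta_1^k+\lambda^{k-1}),\qquad\lambda^k=\lambda^{k-1}+\hat\theta_1^k-\hat\theta_2^k .
\]

\emph{Step 2: the effect of one message.} Define the norm $|v|_\diamond=\max\{16|[v]_1|,\|v_\perp\|\}$. Let $q$ be any possible value of $Q(v)$, and let $R=\|v\|_\infty$. Each coordinate of $q$ is an odd multiple of $R/(2^b-1)$ and has magnitude at most $R$. Thus $\|q_\perp\|\ge\sqrt{d-1}\,R/(2^b-1)\ge16R$, and so
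\begin{equation}\label{eq:q}
|q|_\diamond=\|q_\perp\|\ge16\,|[v]_1| .
\end{equation}
For $r,r'\ge0$ and $u\in\R^d$, inequalities~\eqref{eq:cone} and~\eqref{eq:q} give
\begin{equation}\label{eq:amp}
16\,[\mathcal{P}(rq+u+r'e_1)]_1\ge-\tfrac12\big(r|q|_\diamond+|u|_\diamond\big)+6.4\big(r|q|_\diamond-|u|_\diamond\big)=5.9\,r|q|_\diamond-6.9\,|u|_\diamond .
\end{equation}

\emph{Step 3: induction.} Let $q_n^k=\hat\theta_n^k-\hat\theta_n^{k-1}$, $A_k=|q_1^k|_\diamond$, and $L_k=|q_2^k|_\diamond$. We claim that for all $k\ge1$,
\begin{equation}\label{eq:inv}
|\hat\theta_1^{k-1}|_\diamond\le0.1A_k,\qquad|\hat\theta_2^{k-1}|_\diamond\le0.2A_k,\qquad|\lambda^{k-1}|_\diamond\le0.2A_k .
\end{equation}
For $k=1$, the left sides vanish. Suppose that~\eqref{eq:inv} holds at $k$, so that $|\hat\theta_1^k|_\diamond\le1.1A_k$.

The tail applies $\mathcal{P}$ to $q_1^k+u$, where $u=\hat\theta_1^{k-1}+\lambda^{k-1}$ and $|u|_\diamond\le0.3A_k$. By~\eqref{eq:q} and~\eqref{eq:amp},
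\[
L_k\ge16[\theta_2^k]_1-|\hat\theta_2^{k-1}|_\diamond\ge(5.9-2.07-0.2)A_k\ge3.6A_k .
\]
The head then applies $\mathcal{P}$ to $2q_2^k+u'+e_1$, where $u'=2\hat\theta_2^{k-1}-\hat\theta_1^k-\lambda^{k-1}$ and $|u'|_\diamond\le1.7A_k$. In the same way,
\begin{equation}\label{eq:grow}
A_{k+1}\ge16[\theta_1^{k+1}]_1-1.1A_k\ge11.8L_k-12.83A_k\ge8L_k\ge28A_k .
\end{equation}
Finally,
\[
|\hat\theta_1^k|_\diamond\le1.1A_k\le0.8L_k,\qquad|\hat\theta_2^k|_\diamond\le L_k+0.2A_k\le1.6L_k,\qquad|\lambda^k|_\diamond\le L_k+1.5A_k\le1.6L_k .
\]
Since $A_{k+1}\ge8L_k$, this proves~\eqref{eq:inv} at $k+1$.

By~\eqref{eq:cone}, $[\theta_1^1]_1\ge\frac12$, and so $A_1\ge8$. For $k\ge1$, inequality~\eqref{eq:grow} now gives $16[\theta_1^{k+1}]_1\ge28A_k\ge8\cdot28^k$. \done

\subsection{Proof of Theorem~\ref{thm:anch}}\label{app:anch}

\emph{Step 1: the metric.} The operator $\mathcal{A}(\theta,\lambda)=(\partial f(\theta)+M^\top\lambda,\,-M\theta)$ is monotone, and its zero set is $\Ws$. Let $\Lambda$ multiply the $n$-th block by $\nu_n$, and put
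\[
H=\begin{pmatrix}4\Lambda&M^\top\\M&I\end{pmatrix},\qquad\ip{x,x'}_H=\ip{Hx,x'}.
\]
Since $\|M\theta\|^2\le2\|\theta\|_\nu^2$, we have
\begin{equation}\label{eq:H}
2\|\theta\|_\nu^2+\|\lambda+M\theta\|^2\le\|(\theta,\lambda)\|_H^2\le6\|(\theta,\lambda)\|_\rho^2 .
\end{equation}
In particular, $H$ is positive definite. For $x=(h,\lambda)$, define $J(x)=(\theta,\mu)$ by
\[
\theta=\argmin_{\theta'}\Big\{f(\theta')+2\big\|\theta'-h+\tfrac14\Lambda^{-1}M^\top(\lambda+2Mh)\big\|_\nu^2\Big\},\qquad\mu=\lambda+Mh .
\]
These two relations are equivalent to $H(x-J(x))\in\mathcal{A}(J(x))$. Consequently, $J$ is nonexpansive in $\|\cdot\|_H$, and its set of fixed points is $\Ws$.

\emph{Step 2: the recursion.} In this proof, let
\[
x^k=(\hat\theta^k,\lambda^k),\qquad\bar x^k=\frac1k\sum_{j=0}^{k-1}x^j,\qquad w^k=(\theta^k,\mu^k),\qquad g^k=\bar x^k-w^k,\qquad\zeta^k=kg^k-(k-1)g^{k-1}.
\]
Terms with the factor $k-1$ are absent for $k=1$. All these variables are square integrable by induction. By~\eqref{eq:a1} and~\eqref{eq:a2}, $w^k=J(\bar x^k)$, so $Hg^k\in\mathcal{A}(w^k)$. Since $k\bar x^k-(k-1)\bar x^{k-1}=x^{k-1}$,
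\begin{equation}\label{eq:zeta}
\zeta^k=x^{k-1}-\big(kw^k-(k-1)w^{k-1}\big)=-(v^k,\,M\hat\theta^{k-1}).
\end{equation}
Let $\epsilon^k=(Q^k(v^k)-v^k,\,0)$, where the messages of all workers are stacked. Then~\eqref{eq:a3} and~\eqref{eq:a4} become
\begin{equation}\label{eq:rec}
x^k=x^{k-1}-\alpha\zeta^k+\alpha\epsilon^k .
\end{equation}
The error $\epsilon^k$ has mean zero given the earlier messages, which determine $x^{k-1}$ and $\zeta^k$. Put $S_k=\sum_n\nu_n\E(\sigma_n^k)^2$. By Assumption~\ref{as:q}, \eqref{eq:H}, and~\eqref{eq:zeta},
\begin{equation}\label{eq:noise}
\E\|\epsilon^k\|_H^2\le4\omega\,\E\|v^k\|_\nu^2+4S_k\le2\omega\,\E\|\zeta^k\|_H^2+4S_k .
\end{equation}

\emph{Step 3: the potential.} Let $\Pi_0=0$ and $\Pi_k=k\ip{g^k,w^k-w^*}_H$. By~\eqref{eq:gap}, $\Pi_k\ge k\Gamma(\theta^k)\ge0$. Using~\eqref{eq:zeta}, expanding, and applying the monotonicity of $\mathcal{A}$, we get
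\begin{align*}
\ip{\zeta^k,x^{k-1}-\zeta^k-w^*}_H&=\big\langle kg^k-(k-1)g^{k-1},\;k(w^k-w^*)-(k-1)(w^{k-1}-w^*)\big\rangle_H\\
&=\Pi_k-\Pi_{k-1}+k(k-1)\ip{g^k-g^{k-1},w^k-w^{k-1}}_H\\
&\ge\Pi_k-\Pi_{k-1}.
\end{align*}
Together with~\eqref{eq:rec} and~\eqref{eq:noise}, this gives
\[
\E\|x^k-w^*\|_H^2\le\E\|x^{k-1}-w^*\|_H^2-2\alpha\E[\Pi_k-\Pi_{k-1}]-\alpha\big(2-\alpha(1+2\omega)\big)\E\|\zeta^k\|_H^2+4\alpha^2S_k .
\]
Now $\alpha(1+2\omega)=1$ and $x^0=0$. Summing over the iterations, we obtain
\begin{equation}\label{eq:pot}
\E\|x^k-w^*\|_H^2+2\alpha\E\Pi_k+\alpha\sum_{j=1}^k\E\|\zeta^j\|_H^2\le\|w^*\|_H^2+4\alpha^2S\le6B^2 .
\end{equation}

\emph{Step 4: the rates.} Consider the martingale $m^k=\alpha\sum_{j=1}^k\epsilon^j$. By~\eqref{eq:noise}, \eqref{eq:pot}, and $2\omega\alpha\le1$, we have $\E\|m^k\|_H^2\le6B^2+4S\le10B^2$. The terms $\zeta^j$ telescope, so~\eqref{eq:rec} gives
\begin{equation}\label{eq:anchor}
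x^k=m^k-\alpha kg^k .
\end{equation}
Thus $\alpha kg^k=m^k-(x^k-w^*)-w^*$, and the triangle inequality in $L^2$ yields
\[
\alpha k\big(\E\|g^k\|_H^2\big)^{1/2}\le(\sqrt{10}+2\sqrt6)B .
\]
By~\eqref{eq:H}, the norm of $Hg^k$ dual to $\|\cdot\|_\rho$ is at most $\sqrt6\|g^k\|_H$. Hence $\Res(w^k)\le\sqrt6\|g^k\|_H$, and the residual bound follows from $\sqrt{60}+12<20$. By~\eqref{eq:pot}, $\E\Gamma(\theta^k)\le3B^2/(\alpha k)$. The objective bound now follows from~\eqref{eq:obj}.

\emph{Step 5: convergence of the iterates.} The map $T=(1-\alpha)I+\alpha J$ is nonexpansive in $\|\cdot\|_H$, and its set of fixed points is $\Ws$. By~\eqref{eq:anchor},
\[
\bar x^{k+1}=\frac{k\bar x^k+x^k}{k+1}=\frac{m^k+kT(\bar x^k)}{k+1}.
\]
This is Halpern's iteration with the moving anchor $m^k$. Being an $L^2$-bounded martingale, $m^k$ has a limit $m^\infty$ almost surely. Fix such an outcome, and define $y^1=m^\infty$ and $y^{k+1}=(m^\infty+kT(y^k))/(k+1)$. Wittmann's theorem~\cite{wittmann} states that, for a nonexpansive map on a Hilbert space that has a fixed point, this sequence converges to the fixed point nearest to $m^\infty$. Moreover,
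\[
(k+1)\|\bar x^{k+1}-y^{k+1}\|_H\le k\|\bar x^k-y^k\|_H+\|m^k-m^\infty\|_H .
\]
Summing and dividing by $k+1$ shows that $\bar x^k-y^k\to0$. Hence $\bar x^k$ converges to a point of $\Ws$, and so does $w^k=J(\bar x^k)$. \done

\subsection{Proof of Corollary~\ref{cor:bit}}\label{app:bit}

The quantizer combines two known devices: taking signs after a random rotation~\cite{drive}, and rounding to powers of two~\cite{natural}. For each message, draw a fresh Haar orthogonal matrix $O$ from the shared randomness. At iteration $k$, round $r=\|v\|$ at random, without bias and independently of $O$, to an adjacent point $\tilde r$ of the grid $\{0\}\cup\{2^{i-2}\delta/k:i\ge2\}$. Let $\chi=\E|[u]_1|$ for $u$ uniform on the unit sphere, and set
\[
Q(v)=\frac{\tilde r}{d\chi}\,O^\top\sign(Ov),
\]
where the signs take values in $\{-1,1\}$. If $v=0$, then $Q(v)=0$. Otherwise, each row $u$ of $O$ satisfies $\E[u\sign\ip{u,v}]=\chi v/\|v\|$ by symmetry. Hence $Q$ is unbiased.

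For a standard Gaussian vector $G$, we have $\sqrt{2/\pi}=\E|[G]_1|=\chi\E\|G\|\le\chi\sqrt d$. Therefore $\|Q(v)\|^2=\tilde r^2/(d\chi^2)\le\frac\pi2\tilde r^2$. If $r$ lies between grid points $\ell$ and $2\ell$, then $\E\tilde r^2=3\ell r-2\ell^2\le\frac98r^2$. If $r\le\delta/k$, then $\E\tilde r^2\le\delta^2/k^2$. Thus
\[
\E\|Q(v)-v\|^2\le\Big(\frac{9\pi}{16}-1\Big)\|v\|^2+\frac{\pi\delta^2}{2k^2}\le\|v\|^2+\frac{2\delta^2}{k^2}.
\]
Assumption~\ref{as:q} holds with $\omega=1$ and $S=\frac{2\pi^2}3|\mathcal{E}|\delta^2\le7|\mathcal{E}|\delta^2$.

The worker transmits the $d$ signs and the grid index $i$, with $i=1$ standing for $\tilde r=0$. In all cases $i\le\log_2(2+4k\tilde r/\delta)$, and the Elias gamma code of $i$ has at most $1+2\log_2i$ bits. By~\eqref{eq:H}, \eqref{eq:zeta}, and~\eqref{eq:pot} with $\alpha=1/3$, we have $2\E\|v_n^k\|^2\le\E\|\zeta^k\|_H^2\le18B^2$. Hence $\E\tilde r\le3B$. Jensen's inequality for the concave function $\log_2\log_2(\cdot)$ gives the stated length. \done

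\end{document}
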